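# Training Two-Layer ReLU Networks with SGD Escapes the Zero-Bias Trap at a Sharp Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Holzmüller and Steinwart (2022) proved that gradient descent on two-layer ReLU networks with zero initial biases is inconsistent, because the kinks of the network never reach the data. We determine how far this theorem extends to stochastic gradient descent (SGD), on a class of distributions that contains both of their worked examples. For width $m$, batch size $B$ and step size $h=m^{-\gamma}$ with $1<\gamma<2$, the kinks follow a deterministic curve and reach the data after $(\tau^*+o(1))B/h^2$ steps, where $\tau^*$ is an explicit integral. Any shorter run is inconsistent. For non-degenerate, finitely supported inputs and $\gamma<4/3$, this bound is sharp: the risk then drops by a constant, and on five input points it drops to the Bayes risk. Hence minibatch noise alone can make an inconsistent training method consistent.

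## 1 Introduction

Neural networks (NNs) are usually trained with SGD, while many theorems about them concern full-batch gradient descent (GD). For small step sizes, the two methods are often treated as interchangeable. We show that they can differ in the most basic statistical respect.

Let $D$ consist of $n$ independent samples from a distribution $P$ on $\mathbb R\times\mathbb R$. The population and empirical risks of a function $f$ are

$$R_P(f)=\tfrac12\,\mathbb E(Y-f(X))^2,\qquad R_D(f)=\frac1{2n}\sum_{(x,y)\in D}(y-f(x))^2 .$$

The Bayes risk $R_P^*$ is attained by $f^*(x)=\mathbb E(Y\mid X=x)$. A learning method is *consistent* for $P$ if the risk of its output tends to $R_P^*$ in probability as $n\to\infty$.

Holzmüller and Steinwart (2022) found distributions for which GD, started from the initialization of He et al. (2015), is inconsistent under every stopping rule. The network stays affine on each half of the data forever. They observed similar behavior for SGD with early stopping. In a footnote they suggested that gradient noise might eventually move the kinks, and they left the analysis of other optimizers open.

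### 1.1 Contribution

We prove that the noise does move the kinks, and we compute when they arrive.

- The inconsistency theorem holds for SGD during the first $(\tau^*-o(1))B/h^2$ steps, and at that time the kinks reach the data (Theorem 5).
- For finitely supported inputs, a non-degeneracy condition and $\gamma<4/3$, the risk leaves its plateau within $o(h^{-2})$ further steps (Theorem 6).
- On some distributions, GD is inconsistent for every stopping rule, while SGD is inconsistent below this threshold and consistent above it (Corollary 7).

The algorithm is plain minibatch SGD, without injected noise, regularization or a step size schedule.

### 1.2 Related Work

It is known that SGD drifts along a manifold of minimizers on the time scale $h^{-2}$. See Blanc et al. (2020), Damian et al. (2021), and especially Li et al. (2022), who build on Katzenberger (1991). Our drift is an instance of this phenomenon. The limit theorem of Li et al. lets $h\to0$ for a fixed $C^3$ loss, and applies while the iterates stay near the manifold. In our setting, the dimension and the ratio of the nonzero Hessian eigenvalues grow with $m$, and $h$ may be nearly as large as the stability limit of order $1/m$. Moreover, learning begins at a nonsmooth boundary of the manifold, where that theory ends.

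Kleinberg et al. (2018) prove escape from local minima under a convexity assumption on a smoothed loss. Zhou et al. (2019) prove it for a convolutional teacher model with injected noise. Zhang et al. (2026) show that label noise drives two-layer linear networks out of the lazy regime. Fukumizu and Amari (2000) observed that a line of local minima can continue into saddle points. On the negative side, Boursier and Flammarion (2025) show that gradient flow from a small initialization can end in linear regression at any width. We know of no earlier result that gives the exact escape time of SGD from a spurious minimum of a standardly initialized ReLU network, or that separates GD from SGD by consistency in this setting.

The reduction to a four-dimensional linear system comes from Holzmüller and Steinwart (2022). The other borrowed ideas are credited in Section 6.

Section 2 fixes the setting and Section 3 describes the mechanism. Sections 4 and 5 contain the results, and Section 6 outlines the proofs, which are given in full in the appendix.

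## 2 Neural Network Architecture and Training

**Definition 1.** Let $\varphi(x)=\max\{x,0\}$, with $\varphi'(0)=0$, and

$$f_W(x)=c+\sum_{i=1}^m w_i\varphi(a_ix+b_i).$$

Neuron $i$ has its *kink* at $-b_i/a_i$. It is *active* at $x$ if $a_ix+b_i>0$.

**Assumption 2 (Initialization and training).** The weights $a_{i,0}\sim\mathcal N(0,2)$ and $w_{i,0}\sim\mathcal N(0,2/m)$ are independent, and $b_{i,0}=c_0=0$. The data set has size $n\ge m^2$. The batch size $B$ and the exponent $\gamma\in(1,2)$ are fixed, and $h=m^{-\gamma}$. Step $k$ draws a batch $D_k$ of $B$ points from $D$, uniformly with replacement, and sets

$$W_{k+1}=W_k-h\nabla_WR_{D_k}(f_{W_k}).$$

We write $f_k=f_{W_k}$. Limits are taken as $m\to\infty$.

For $\sigma\in\{\pm1\}$, put $P_\sigma[\psi]=\mathbb E(\psi\,1_{\sigma X>0})$. Let $\mathcal X$ be the support of the input distribution $P_X$.

**Assumption 3 (Data distribution).**

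- (A1) $P$ has bounded support, $0\notin\mathcal X$, and $\mathcal X$ contains at least two points of each sign.
- (A2) $P_\sigma[Y]=P_\sigma[XY]=0$ for both $\sigma$.
- (A3) $f^*\ne0$ in $L^2(P_X)$.

By (A2), both half-sided regression lines are zero. Thus every function that is affine on each half of $\mathcal X$ has risk at least $R_P(0)$, and $R_P(0)>R_P^*$ by (A3). Holzmüller and Steinwart only require zero intercepts, but both of their worked examples satisfy (A2).

## 3 A Closer Look at the Training Behavior

This section is heuristic. While no kink has reached the data, a sample $(x,y)$ changes the parameters $\theta=(a,b)$ and $w$ of an active neuron by

$$\Delta\theta=hwg,\qquad\Delta w=h\,\theta\cdot g,\qquad g=(y-f(x))\,(x,1).$$

At the spurious minimum $f=0$, the vectors $g$ have mean zero, so GD stops. The individual vectors are not small, since the network fits the data badly.

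Apply a step with $g$ and then a step with $-g$. The net change of $\theta$ is $-h^2(\theta\cdot g)g$. It shrinks the component of $\theta$ along $(x,1)$, which moves the kink towards $x$. Cancelling gradients therefore move the kinks at speed of order $h^2$ per step.

When a kink crosses the first data point, the sign of its outer weight decides what happens. One sign is pushed back. The other is amplified exponentially and ends the plateau.

## 4 Main Result

**Definition 4.** Let $x_\sigma$ be the point of $\mathcal X$ of sign $\sigma$ that is closest to zero. Let $t_\sigma$ solve

$$\dot t=\frac{P_\sigma[Y^2(X-t)^2]\;P_\sigma[(X-t)(1+tX)]}{2\,P_\sigma[(X-t)^2]},\qquad t(0)=0. \tag{1}$$

It reaches $x_\sigma$ at time

$$\tau_\sigma=\int_0^{x_\sigma}\frac{2\,P_\sigma[(X-t)^2]}{P_\sigma[Y^2(X-t)^2]\;P_\sigma[(X-t)(1+tX)]}\,dt\in(0,\infty].$$

Put $\tau^*=\min\{\tau_1,\tau_{-1}\}$, and call a side $\sigma$ *critical* if $\tau_\sigma=\tau^*$.

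The factor $P_\sigma[(X-t)(1+tX)]$ has sign $\sigma$ for $t$ between $0$ and $x_\sigma$, endpoints included, and changes sign further out. Hence $t_\sigma$ is monotone and bounded. We have $\tau_\sigma<\infty$ exactly when $P_\sigma[Y^2(X-x_\sigma)^2]>0$, and then $t_\sigma$ crosses $x_\sigma$ at nonzero speed. By (A2) and (A3), $\tau^*<\infty$.

**Theorem 5 (Arrival time).** *Let Assumptions 2 and 3 hold. Let $K$ be the first step at which the active set of some neuron in $\mathcal X$ differs from its initial one. Then, in probability,*

$$\frac{Kh^2}{B}\to\tau^*,\qquad \max_{k<K}\max_{i\le m}\left|-\frac{b_{i,k}}{a_{i,k}}-t_{\operatorname{sgn}a_{i,0}}\!\left(\frac{kh^2}B\right)\right|\to0 .$$

*Moreover, $R_P(f_k)\ge R_P(0)>R_P^*$ for all $k<K$.*

A kink that touches the data need not lower the risk. The next theorem shows that the risk does fall, at the same time scale and with the same constant.

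**Theorem 6 (Escape).** *Assume in addition that $\gamma<4/3$, that $\mathcal X$ is finite, and that $f^*(x_\sigma)\ne0$ on each critical side. There are $r_0,\varepsilon>0$ such that, for every $\tau>\tau^*$, with probability tending to one,*

$$\min_{k\le\tau B/h^2}R_P(f_k)\le R_P(0)-r_0 .$$

*If $\mathcal X$ has five points, then with probability tending to one,*

$$\min_{k\le\tau B/h^2}R_P(f_k)\le R_P^*+O(m^{-\varepsilon/4}).$$

Five is the smallest number of points compatible with Assumption 3. Both theorems allow bounded label noise, and neither needs it.

**Example 1.** The SGD experiments of Holzmüller and Steinwart use the uniform distribution on

$$(-3,-1),\ (-2,2),\ (-1,-1),\ (1,1),\ (2,-2),\ (3,1).$$

Theorem 5 and the first part of Theorem 6 apply, with

$$\tau^*=\int_0^1\frac{6\,(14-12t+3t^2)}{(13-12t+3t^2)(6+11t-6t^2)}\,dt\approx0.737 .$$

**Example 2.** The uniform distribution on $(-2,0),(-1,0),(1,1),(2,-2),(3,1)$ satisfies the hypotheses of both parts of Theorem 6. Here $\tau_{-1}=\infty$, and $\tau^*\approx0.614$ is $5/6$ of the previous value.

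## 5 Consistency

We use the following special case of a result of Holzmüller and Steinwart (2022, Section 6). Let Assumption 3 hold and initialize as in Assumption 2. If $m_n\to\infty$, $m_n=O(n^{1-s})$ for some $s>0$, and $h_n=o(1/m_n)$, then GD is inconsistent for $P$, whichever iterate is returned.

**Corollary 7.** *Let $P$ satisfy the hypotheses of Theorem 6 with $|\mathcal X|=5$. Put $m=\lfloor\sqrt n\rfloor$ and $h=m^{-\gamma}$ with $1<\gamma<4/3$.*

1. *GD is inconsistent for every stopping rule.*
2. *For $\tau<\tau^*$, SGD with at most $\tau B/h^2$ steps is inconsistent for every stopping rule.*
3. *For $\tau>\tau^*$, running SGD for $\lfloor\tau B/h^2\rfloor$ steps and returning the iterate of smallest training loss is consistent.*

**Proof.** The first claim is the cited result, and the second follows from Theorem 5. For the third, write

$$R_D(f)=\text{const}+\tfrac12\sum_{x\in\mathcal X}\hat\pi_x\,(f(x)-\hat y_x)^2,$$

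where $\hat\pi_x$ and $\hat y_x$ are the empirical frequencies and label means. They converge to $P_X(\{x\})>0$ and $f^*(x)$. By Theorem 6, the sum tends to zero at some iterate. It therefore tends to zero at the returned iterate, which forces convergence to $f^*$ on $\mathcal X$. ∎

## 6 Proof Idea

Before time $K$, the neurons on each side are linear combinations of two reference neurons. One of them carries the drift (1). The input weights $\beta$ of the other cause the kinks to spread out. Some initial slopes are as small as $1/m$, so we need $|\beta|\ll m^{-1/2}$ throughout $h^{-2}$ steps. The loss does not restore all directions of $\beta$. We control the remaining ones by the balancedness invariants of gradient flow (Du et al., 2018) and one further approximate invariant.

Near $\tau^*$, a few neurons with tiny slopes touch the data. We show that those of the wrong sign are reflected, and that a fluctuation of $\beta$ carries in one of the right sign.

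We then prove a descent inequality that remains valid when kinks cross data points repeatedly. It is a quantitative planar version of the descent property studied by Davis et al. (2020). Growth follows from the near-monotonicity of a normalized correlation, an idea from early alignment and margin maximization (Maennel et al., 2018; Lyu and Li, 2020). On five points, a path-length argument of Łojasiewicz type gives convergence.

## 7 Conclusion

The spurious minimum that holds GD forever holds SGD for $(\tau^*+o(1))B/h^2$ steps. Under the hypotheses of Corollary 7, the inconsistency theorem extends to SGD up to this time and no further.

We have not treated nonzero regression slopes or step sizes of exact order $1/m$. The drop in risk is proved only for finitely supported inputs and $\gamma<4/3$, and it concerns the best iterate rather than the last. We do not claim that SGD is universally consistent.

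## Appendix A. Notation and Stochastic Tools

Fix $\varepsilon>0$ with $100\varepsilon\le\min\{\gamma-1,2-\gamma\}$. For Theorem 6, also require $100\varepsilon\le4/3-\gamma$. Then

$$\sqrt{mh}\le m^{-50\varepsilon},\qquad m^{-1}\le m^{-50\varepsilon}\sqrt h .$$

Constants, including those in $O$, $\gtrsim$ and $\asymp$, do not depend on $m$, $n$, the step or the neuron. "Whp" means with probability tending to one. We write $|\cdot|$ for the Euclidean norm, $\Delta$ for an increment, and $\mathbb E_k$ for expectation given the past of step $k$. Step and side indices are omitted when clear.

By Azuma's inequality, a sum of $N$ martingale differences bounded by $s$ is at most

$$s\,m^\varepsilon\sqrt N\le s\,(m^{-\varepsilon}N+m^{3\varepsilon}),$$

except with probability $O(e^{-m^\varepsilon})$. We use this for polynomially many sums at once. Summands are always stopped when the bounds in force fail.

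**Lemma A.1.** *Let $(y_k)$ be an adapted sequence of vectors, $\bar K$ a stopping time, and $0<\lambda\le1$. Suppose that for $k<\bar K$,*

$$|\mathbb E_ky_{k+1}|\le(1-\lambda)|y_k|+\lambda s,\qquad|y_{k+1}-\mathbb E_ky_{k+1}|\le\sqrt\lambda\,s .$$

*Then $\mathbb E_0(|y_k|^p1_{k\le\bar K})\le e^{-\lambda k/2}|y_0|^p+C_ps^p$ for every $p\ge2$.*

**Proof.** Put $\bar y=\mathbb E_ky_{k+1}$. Taylor's formula and Young's inequality give

$$\mathbb E_k|y_{k+1}|^p\le|\bar y|^p+C_p\lambda(s^2|\bar y|^{p-2}+s^p)\le(1+\lambda/2)|\bar y|^p+C_p'\lambda s^p .$$

By convexity, $|\bar y|^p\le(1-\lambda)|y_k|^p+\lambda s^p$. Now iterate. ∎

## Appendix B. Reformulation of SGD

Write $\bar x=(x,1)$, $\theta_i=(a_i,b_i)$, $\Theta_i=(\theta_i,w_i)$ and $I_\sigma=\{i:\sigma a_{i,0}>0\}$. Let $\hat P_k$ denote the average over $D_k$, and put

$$M_\sigma=P_\sigma[\bar X\bar X^\top]\succ0,\qquad\Gamma_\sigma=P_\sigma[Y^2\bar X\bar X^\top],\qquad g_\sigma=\hat P_k[(Y-f_k(X))\bar X1_{\sigma X>0}].$$

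We stack the two sides into vectors in $\mathbb R^4$ and block-diagonal matrices when needed. With $\iota=(0,1,0,1)$, we have $\Delta c=h\,\iota\cdot g$. A neuron in $I_\sigma$ that has its initial active set obeys

$$\Delta\theta=hw\,g_\sigma,\qquad\Delta w=h\,\theta\cdot g_\sigma. \tag{2}$$

For two solutions of (2), the form $[\Theta,\tilde\Theta]=\theta\cdot\tilde\theta-w\tilde w$ satisfies

$$\Delta[\Theta,\tilde\Theta]=h^2\big(w\tilde w|g_\sigma|^2-(\theta\cdot g_\sigma)(\tilde\theta\cdot g_\sigma)\big). \tag{3}$$

Put $\alpha_i=|a_{i,0}|$ and $\Sigma_\sigma=\sum_{I_\sigma}\alpha_i^2$. On each side, let $(u,\nu)$ and $(\beta,\omega)$ solve (2) for all times, with $g_\sigma$ computed from the true network and

$$u_0=(\sigma,0),\quad\nu_0=\frac{\sum_{I_\sigma}\alpha_iw_{i,0}}{\Sigma_\sigma},\quad\beta_0=0,\quad\omega_0=\Big(\sum_{I_\sigma}(w_{i,0}-\alpha_i\nu_0)^2\Big)^{1/2}.$$

Set $\eta_i=(w_{i,0}-\alpha_i\nu_0)/\omega_0$, so that $\sum_{I_\sigma}\alpha_i\eta_i=0$ and $\sum_{I_\sigma}\eta_i^2=1$. The solution of (2) that starts at $\Theta_{i,0}$ is

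$$\Theta_i^{\rm lin}=\alpha_i(u,\nu)+\eta_i(\beta,\omega). \tag{4}$$

With their initial active sets, these neurons and $c$ compute

$$f^{\rm lin}(x)=v_{\operatorname{sgn}x}\cdot\bar x,\qquad v_\sigma=\zeta_\sigma u_\sigma+\omega_\sigma\beta_\sigma+(0,c),\qquad\zeta_\sigma=\Sigma_\sigma\nu_\sigma .$$

Let $K_{\rm lin}$ be the first step with $\sup_{\mathcal X}|f_k-f_k^{\rm lin}|>\sqrt h$. We have $\Theta_i=\Theta_i^{\rm lin}$ up to step $K$, and $K\le K_{\rm lin}$.

Gaussian and binomial estimates and Chebyshev's inequality show that the following hold whp.

- (W1) $\Sigma_\sigma/m$ and $\omega_{\sigma,0}$ lie in $[1/2,2]$, and $|\zeta_{\sigma,0}|\le m^\varepsilon$.
- (W2) $\alpha_i\ge m^{-1-\varepsilon}$ and $|\eta_i|\le m^{-1/2+\varepsilon}$ for all $i$.
- (W3) For $s=m^{-1+4\varepsilon}$ and $s=m^{-1/3-\varepsilon}$, at most $ms$ neurons have $\alpha_i\le s$.
- (W4) For each side and each sign, some neuron has $\alpha_i\le m^{-1+\varepsilon/2}$ and $\pm\eta_i\ge m^{-1/2}$.
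- (D) The means over $D$ of $X^jY^l1_{\sigma X>0}$, for $j,l\le2$, are within $m^{-1+\varepsilon}$ of their expectations. For finite $\mathcal X$, so are those of $1_{X=x}$ and $Y1_{X=x}$.

We condition on such an initialization and data set. For $k<K_{\rm lin}$ and $|v|=O(m^\varepsilon)$, (A2) and (D) give

$$\mathbb E_kg=-Mv+O(\sqrt h). \tag{5}$$

## Appendix C. Reference Dynamics

On each side, let $U$ solve

$$\dot U=-(U^\top\Gamma U)\,\Phi(U),\qquad\Phi(U)=\frac{MU}{2U^\top MU},\qquad U(0)=(\sigma,0).$$

This field is smooth away from zero and homogeneous of degree one, so $|U|\asymp1$ on bounded intervals. Differentiation shows that the kink of $U$ solves (1). Thus $U$ is a positive multiple of $\sigma(1,-t_\sigma)$.

Define $\varrho=|c|+|\beta_1|+|\beta_{-1}|$, $k_0=\lceil m^\varepsilon/(mh)\rceil$, and

$$A=\operatorname{diag}_\sigma\big(\Sigma_\sigma u_\sigma u_\sigma^\top+\omega_\sigma^2I_2\big)+\iota\iota^\top,\qquad\xi=A^{-1}v .$$

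**Proposition C.1.** *Fix $T>0$. Whp, for all $k\le\min\{K_{\rm lin},TB/h^2\}$ and on both sides,*

$$|u-U(kh^2/B)|\le m^{-\varepsilon},\qquad\varrho\le m^\varepsilon\sqrt h,\qquad\omega\asymp1 .$$

*If also $k\ge k_0$, then*

$$|\zeta|\le m^{2\varepsilon}\sqrt{mh},\qquad|\xi|\le m^\varepsilon\sqrt h,\qquad|\beta_\sigma-\omega_\sigma\xi_\sigma|\le\Xi\sqrt h,$$

*where $\Xi$ does not depend on $k$ and is bounded in probability.*

**Proof.** *Step 1: The first $k_0$ steps.* We have

$$\Delta\zeta=h\Sigma\,u\cdot g=-h\Sigma\,\hat P_k[(u\cdot\bar X)^21_{\sigma X>0}]\,\zeta+O(mh).$$

By induction, $|\zeta|,|g|=O(m^\varepsilon)$ up to step $k_0$, and $u,\beta,\omega,c$ move by $O(m^{2\varepsilon-1})=o(\sqrt h)$. By (5),

$$\mathbb E_k\zeta_{k+1}=(1-h\Sigma\,u^\top Mu)\zeta+O\big(mh(\varrho+\sqrt h)\big). \tag{6}$$

Lemma A.1 with $\lambda\asymp mh$ and $s\asymp m^\varepsilon\sqrt{mh}$ gives $|\zeta_{k_0}|\le m^{3\varepsilon/2}\sqrt{mh}$ whp.

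From $k_0$ on, stop at $\min\{K_{\rm lin},\lfloor TB/h^2\rfloor\}$, or as soon as one of the claimed bounds on $u$, $\varrho$ or $\zeta$ fails. Before stopping, (3) shows inductively that $\omega^2-|\beta|^2$ changes by a factor $1+O(h^2)$ per step. Hence $\omega\asymp1$, and

$$|v|+\sup_{\mathcal X}|f_k|=O(m^{-48\varepsilon}),\qquad|g|=O(1),\qquad|\nu|=O(m^{2\varepsilon}\sqrt{h/m}).$$

The bounds on the reference parameters hold up to a factor two at the stopping time itself.

*Step 2: The fast direction.* Apply Lemma A.1 to (6), now with $s\asymp\sqrt{mh}$. A large $p$ and a union bound show that whp the bound on $\zeta$ does not fail. Put $\Lambda_k=1+\sum_\sigma\zeta_{\sigma,k}^2/(mh)$. The case $p=4$ gives

$$\mathbb E\,h^2\sum_k\Lambda_k^2=O(1), \tag{7}$$

where the sum runs from $k_0$ to the stopping time.

*Step 3: The slow direction.* Write $A=A_0+\mathbf U\mathbf\Sigma\mathbf U^\top$. Here $\mathbf U=\operatorname{diag}(u_1,u_{-1})$ is $4\times2$, $\mathbf\Sigma=\operatorname{diag}(\Sigma_1,\Sigma_{-1})$, and the eigenvalues of $A_0$ are of order one. Woodbury's formula reads

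$$A^{-1}=A_0^{-1}-A_0^{-1}\mathbf U\big(\mathbf\Sigma^{-1}+\mathbf U^\top A_0^{-1}\mathbf U\big)^{-1}\mathbf U^\top A_0^{-1}.$$

It shows that $A^{-1}$ is Lipschitz in $(u,\omega)$, uniformly in $m$, and that $A^{-1}\mathbf U=O(1/m)$. In particular, $\xi_{k_0}=O(\sqrt h)$ and $\Delta A^{-1}=O(m^\varepsilon h^{3/2})$.

Expanding the products in $v$ gives

$$\Delta v=hAg+O(h|\zeta|^2/m+h\varrho^2+h^2).$$

Therefore

$$\Delta\xi=hg+O(h^{3/2}),\qquad\mathbb E_k\xi_{k+1}=(I-hMA)\xi+O(h^{3/2}). \tag{8}$$

The eigenvalues of the symmetric matrix $M^{1/2}AM^{1/2}$ lie in $[1/C,Cm]$. So Lemma A.1 applies to $M^{-1/2}\xi$ with $\lambda\asymp h$ and $s\asymp\sqrt h$. Up to the stopping time, all moments of $\xi/\sqrt h$ are bounded, and whp $|\xi|\le m^{\varepsilon/2}\sqrt h$.

*Step 4: The unrestored directions.* Let $\perp$ denote rotation by a right angle. On each side, put

$$y=u^\perp\cdot\beta,\qquad p=\omega u-\nu\beta,\qquad J=|p|^2-y^2\asymp1 .$$

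Direct calculation gives

$$\Delta y=h\,p^\perp\cdot g,\qquad J=(|u|^2-\nu^2)(\omega^2-|\beta|^2)+(u\cdot\beta-\nu\omega)^2 .$$

By (3), $\Delta J=O(h^2)$. The function $\vartheta=\operatorname{arsinh}(y/\sqrt J)$ has $\partial_y\vartheta=1/|p|$, while $\partial_J\vartheta$ and $\partial_y^2\vartheta$ are $O(|y|)$. Hence

$$\Delta\vartheta=h\,p^\perp\cdot g/|p|+O\big(h^2(\varrho+h)\big).$$

Now define

$$\Psi=\frac{\nu u}{|u|^2}+\frac{\vartheta u^\perp}{|u|}.$$

Using $p/|p|=u/|u|+O(|\nu||\beta|)$, $\Delta\nu=h\,u\cdot g$ and $\Delta u=h\nu g$, we obtain

$$\Delta\Psi=hg+hLg+O\big(h^2(\varrho+\sqrt h)\big),\qquad\|L\|\le C|\nu|(\varrho+\sqrt h), \tag{9}$$

where the matrix $L$ is determined by the past. By (5), $|\nu|\,|\mathbb E_kg|\le Ch\Lambda_k$. By Azuma's inequality, the martingale part of $\sum hLg$ is $O(\sqrt h)$ whp.

Put

$$\mathcal E=|c-\iota\cdot\Psi|+\sum_\sigma|\beta_\sigma-\omega_\sigma\Psi_\sigma| .$$

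The first term is controlled by (9), because $\Delta c=h\,\iota\cdot g$. For the others, expanding $\beta$ in the basis $u,u^\perp$ gives

$$\beta-\omega\Psi=(u\cdot\beta-\nu\omega)\,u/|u|^2+O(\sqrt h).$$

By (3), $u\cdot\beta-\nu\omega$ changes by $O(h^2(\varrho+\sqrt h))$ per step. Thus

$$\mathcal E_k\le C\sqrt h+Ch^2\sum_{l=k_0}^{k-1}\Lambda_l(\varrho_l+\sqrt h).$$

Since $u\cdot\Psi=\nu$, we have $v=A\Psi+O(\mathcal E)$, and so $\xi=\Psi+O(\mathcal E)$. Consequently,

$$\varrho\le C(|\xi|+\mathcal E),\qquad|\beta_\sigma-\omega_\sigma\xi_\sigma|\le C\mathcal E .$$

Grönwall's inequality now gives

$$\max_k\mathcal E_k\le C\Big(\sqrt h+h^2\sum_l\Lambda_l(|\xi_l|+\sqrt h)\Big)\exp\Big(Ch^2\sum_l\Lambda_l\Big).$$

By (7), Step 3 and the Cauchy–Schwarz inequality, the right side divided by $\sqrt h$ is bounded in probability. This proves the claim involving $\Xi$. It also shows that whp the bound on $\varrho$ does not fail.

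*Step 5: The drift.* For $\tilde u=u-\nu^2\Phi(u)$,

$$\Delta\tilde u=h\nu\big(g-2(u\cdot g)\Phi(u)\big)-h^2(u\cdot g)^2\Phi(u)+O(h^2|\nu|).$$

The linear map $g\mapsto g-2(u\cdot g)\Phi(u)$ annihilates $Mu$. By (5), the first term therefore has conditional mean $O(h|\nu|m^\varepsilon\sqrt h)=O(h^2m^{-2\varepsilon})$. Also $\mathbb E_k(g_\sigma g_\sigma^\top)=\Gamma_\sigma/B+O(m^{-2\varepsilon})$. Hence

$$\mathbb E_k\Delta\tilde u=-\frac{h^2}B(u^\top\Gamma u)\Phi(u)+O(h^2m^{-2\varepsilon}).$$

The martingale increments are $O(h^{3/2})$, so whp their sums are $O(m^\varepsilon\sqrt h)$. Grönwall's inequality gives $|u-U|=O(m^{-2\varepsilon})$. Thus none of the three bounds fails. ∎

**Proof of Theorem 5.** Take $T=\tau^*+1$. By (4), (W2) and Proposition C.1, whp

$$\theta_i^{\rm lin}/\alpha_i=u+O(m^{3\varepsilon}\sqrt{mh})=U(kh^2/B)+O(m^{-\varepsilon}) \tag{10}$$

for all $i$ and all $k\le\min\{K_{\rm lin},TB/h^2\}$. Let $k_\pm=\lfloor(\tau^*\pm m^{-\varepsilon/2})B/h^2\rfloor$.

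Up to step $k_-$, both curves $t_\sigma$ stay in the gap around zero, at distance $\gtrsim m^{-\varepsilon/2}$ from $\mathcal X$. At step $k_+$, the curve of a critical side has passed $x_\sigma$ by such a distance. Since $K\le K_{\rm lin}$, (10) gives $k_-<K\le k_+$ and the convergence of the kinks. For $k<K$, the network is affine on both halves of $\mathcal X$, which gives the risk bound. ∎

## Appendix D. Entering the Data

Assume from now on the hypotheses of Theorem 6. Put

$$\kappa_\sigma=P_X(\{x_\sigma\})f^*(x_\sigma),\qquad d_\sigma=u_\sigma\cdot\bar x_\sigma,\qquad d_*=m^{-\varepsilon}\sqrt{mh},$$

$$S_0=\{i:\alpha_i\le|\eta_i|m^{-1/2+3\varepsilon}\}.$$

By (W2) and (W3), $|S_0|\le m^{4\varepsilon}$. For $i\in I_\sigma$, write $z_i=\theta_i\cdot\bar x_\sigma$. Call $i\in S_0$ a *seed* if $\eta_i\kappa_\sigma>0$ and $z_i\le-|\eta_i|h^{3/4}$. Let $K_{\rm seed}$ be the first step with a seed.

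**Proposition D.1.** *Whp, $k_-<K_{\rm seed}<\min\{k_+,K_{\rm lin}\}$, and at step $K_{\rm seed}$ the following hold.*

1. *$d_\sigma\ge2d_*$ on both sides.*
2. *$\Theta_i=\Theta_i^{\rm lin}$ for $i\notin S_0$.*
3. *For $i\in S_0$, $w_i=(1+o(1))\eta_i\omega$ and $\theta_i=\alpha_i(U(\tau^*)+o(1))$.*

**Proof.** Let $K_1$ be the first step with $\min_\sigma d_\sigma\le3d_*$. Put

$$K_2=K_1+\lceil m^\varepsilon/h\rceil,\qquad\bar K=\min\{K_{\rm seed},K_{\rm lin},K_2,k_+\}.$$

Whp, $K$, $K_1$ and $\bar K$ exceed $k_-$. We work on $[k_-,\bar K]$, where Proposition C.1 applies.

After $K_1$, each $u$ moves by only $O(m^{3\varepsilon}\sqrt{h/m})=o(d_*)$. Hence $d_\sigma\ge2d_*$ throughout, which implies $\bar K<k_+$. For $i\notin S_0$ we have $\alpha_id_*>|\eta_i|m^{2\varepsilon}\sqrt h$. By (4) and (10), these neurons keep their active sets.

*Step 1: The flow of (2) is $I+o(1)$ on this window.* The window has $o(h^{-2})$ steps. By Proposition C.1 and (3), both reference solutions move by $o(1)$.

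Consider a third solution that starts from $(u_{k_-}^\perp,0)$. While it is bounded, its products (3) with itself and with the two reference solutions change by $o(1)$. These products force it to equal $\pm(u_{k_-}^\perp,0)+o(1)$. Its steps are $O(h)$, so it stays bounded and the sign stays positive. The three initial vectors form a well-conditioned basis, which proves the claim.

*Step 2: Neurons that touch the data.* For $i\in S_0\cap I_\sigma$, let $N_i$ count the earlier steps with $z_i\le0$. Put $w_i^\circ=\eta_i\omega_{k_-}$. We show by induction that

$$hN_i\le m^{2\varepsilon}\sqrt h,\qquad|\Theta_i-\Theta_i^{\rm lin}|\le C|\eta_i|hN_i. \tag{11}$$

By (W2), the deviation in (11) is $o(\alpha_i)$. So (11) implies assertion 3. In particular, the activity of the neuron can differ from its initial one only at $x_\sigma$, and only on a critical side. The true update is then (2) plus

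$$-h\,1_{z_i\le0}\,\hat\kappa\,(w_i\bar x_\sigma,z_i),\qquad\hat\kappa=\hat P_k[(Y-f_k(X))1_{X=x_\sigma}].$$

Variation of constants and Step 1 give the second bound in (11) at the next step.

For the first bound, note that $\mathbb E_k\hat\kappa=\kappa_\sigma+o(1)$ and $\mathbb E_kg=o(1)$. We apply Azuma's inequality along the steps counted by $N_i$.

Suppose $\eta_i\kappa_\sigma<0$. Variation of constants gives

$$z_i=z_i^{\rm lin}-hw_i^\circ\Big(\big(\kappa_\sigma|\bar x_\sigma|^2+o(1)\big)N_i+O(m^{3\varepsilon})\Big).$$

Since $d_\sigma>0$, we have $z_i^{\rm lin}\ge-C|\eta_i|m^\varepsilon\sqrt h$. Thus $z_i\le0$ is possible only while $hN_i=O(m^\varepsilon\sqrt h)$.

Suppose $\eta_i\kappa_\sigma>0$. Concavity of $z\mapsto\min\{z,0\}$ gives

$$\min\{z_{i,k},0\}\le\sum_{l<k}1_{z_{i,l}\le0}\,\Delta z_{i,l}=-hw_i^\circ\Big(\big(\kappa_\sigma|\bar x_\sigma|^2+o(1)\big)N_i+O(m^{3\varepsilon})\Big).$$

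Up to $K_{\rm seed}$, this forces $N_i=O(h^{-1/4})$, and hence

$$z_i=z_i^{\rm lin}+O(|\eta_i|h^{3/4}). \tag{12}$$

This completes the induction. It follows that

$$\sup_{\mathcal X}|f_k-f_k^{\rm lin}|\le C\sum_{S_0}\alpha_i|\eta_i|=O(m^{-3/2+9\varepsilon})=o(\sqrt h),$$

so $\bar K<K_{\rm lin}$.

*Step 3: A seed appears by $K_2$.* Condition on the past at $K_1$, and let $\sigma$ be a side that attains the minimum there. It is critical. Since $f^*(x_\sigma)\ne0$, (A2) forces $f^*$ to be nonzero at two or more points on this side. Thus $\Gamma_\sigma\succ0$.

After $K_1$, the matrix $A$ differs from $A^\circ=A_{K_1}$ by $O(m^{3\varepsilon}\sqrt{mh})$. By (8),

$$\xi_{l+1}=(I-hMA^\circ)\xi_l+h\varsigma_l+h\varsigma_l'+O(h^{3/2}).$$

Here the $\varsigma_l$ are the centered vectors $(\hat P_l[Y\bar X1_{\pm X>0}])_\pm$. They are bounded and i.i.d., with covariance $\Gamma/B+o(1)$. The $\varsigma_l'$ are martingale differences of size $O(m^{-48\varepsilon})$. Also $\|(I-hMA^\circ)^l\|\le Ce^{-hl/C}$.

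Split $[K_1,K_2]$ into blocks of $\lceil m^{\varepsilon/2}/h\rceil$ steps. If $\bar K=K_2$, then whp at the end of each complete block $j$,

$$\bar x_\sigma\cdot\xi_\sigma=\mathcal G_j+O(\sqrt h).$$

The $\mathcal G_j$ are independent copies of $h\sum_lq_l\cdot\varsigma_l$, summed over one block. Here $q_l=(I-hA^\circ M)^lq_0$, and $q_0$ equals $\bar x_\sigma$ on side $\sigma$ and zero on the other side.

Freeze $u_\sigma$ at $K_1$. The quantity $u_\sigma^\perp\cdot(q_l)_\sigma$ has absolute value of order one at $l=0$, because $d_\sigma=o(1)$. It changes by $O(h)$ per step, because $u_\sigma^\perp$ annihilates the large part of $A^\circ$. Hence $\operatorname{Var}\mathcal G_j\gtrsim h$, while each summand is $O(h)$.

By the Berry–Esseen theorem, for every fixed $L$, the event $\operatorname{sgn}(\kappa_\sigma)\mathcal G_j\le-L\sqrt h$ has probability bounded away from zero. The number of blocks diverges, so whp the event occurs for some $j$. Since $\Xi$ is bounded in probability and $L$ is arbitrary, whp either $\bar K<K_2$ or

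$$\operatorname{sgn}(\kappa_\sigma)\,\bar x_\sigma\cdot\beta_\sigma\le-\sqrt h$$

at some step of $[K_1,K_2]$.

In the latter case, take the neuron from (W4) with $\eta_i\kappa_\sigma>0$. Since $d_\sigma\le4d_*$, it has $\alpha_id_\sigma=o(|\eta_i|\sqrt h)$. Thus $z_i^{\rm lin}\le-|\eta_i|\sqrt h/2$, and by (12) it is a seed. In either case $\bar K=K_{\rm seed}$. ∎

## Appendix E. Training Dynamics After Entry

We begin with a deterministic lemma.

**Lemma E.1.** *Let $V(\theta)=\sum_{x\in\mathcal X}e_x\varphi(\theta\cdot\bar x)$ with $e_x=O(1)$. Let $\theta_0,\dots,\theta_N\in\mathbb R^2$ have steps of size $O(h)$, and put $t=Nh$. Suppose that $\lambda\ge h$ and*

$$\Big|\theta_{l'}-\theta_l-h\sum_{j=l}^{l'-1}\nabla V(\theta_j)\Big|\le\lambda\qquad\text{for all }l<l'.$$

*(a) Suppose the activity changes at no more than one point of $\mathcal X$, and $V(\theta_l)\ge C'h$ for all $l$, with a large enough constant $C'$. Then $V(\theta_N)-V(\theta_0)\ge t/C_V-C\lambda$, where $C_V$ depends only on $V$.*

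*(b) If $\lambda\le t$, then for arbitrary activity changes,*

$$V(\theta_N)-V(\theta_0)\ge|\theta_N-\theta_0|^2/t-C\sqrt{\lambda t}.$$

**Proof.** Suppose the activity changes only at $x$. Cut the path at its first and last crossing of the line $\theta\cdot\bar x=0$. On each outer piece, let $q$ be the constant gradient. On the middle piece, let $q$ be the projection of the gradient onto the line, which is the same on both sides. The endpoints of the middle piece are within $O(h)$ of the line.

On each piece, $V(\theta)=q\cdot\theta+O(h)$ at the endpoints, and

$$\Delta\theta=q\,\Delta t+O(\lambda),\qquad\Delta V=|q|^2\Delta t+O(\lambda).$$

The vector $q$ belongs to a finite set determined by $V$, and it is nonzero if $V\ge C'h$. This proves (a).

For (b), put $y=(\theta_N-\theta_0)/t$. Since $|q|^2\ge2y\cdot q-|y|^2$, every segment that crosses at most one line satisfies

$$\Delta V\ge2y\cdot\Delta\theta-|y|^2\Delta t-C\lambda .$$

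Let $s$ be a large constant multiple of $\sqrt{\lambda t}$. Between the first and last visit to the disc $|\theta|\le s$, the same inequality holds with error $O(s)$. Outside the disc, passing from one line to another takes time $\gtrsim s$. So the rest of the path splits into $O(1+t/s)$ segments that each cross at most one line. Summing proves (b). ∎

**Proof of Theorem 6.** Let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P_X)$. Time now means $h$ times the number of steps since $K_{\rm seed}$.

*Step 1: Removing the fast direction.* Let $S=\{i:\alpha_i\le m^{-1/3-\varepsilon}\}$, which contains $S_0$. By (W2) and (W3),

$$\sum_{i\in S}(\alpha_i^2+\eta_i^2)=O(m^{-3\varepsilon}). \tag{13}$$

Collect $c$, both pairs $(\beta_\sigma,\omega_\sigma)$, and $(\Theta_i)_{i\in S}$ in a vector $Z$. Put

$$F(x)=c+\omega_{\operatorname{sgn}x}\,\beta_{\operatorname{sgn}x}\cdot\bar x+\sum_{i\in S}w_i\varphi(\theta_i\cdot\bar x).$$

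Let $\phi_\sigma(x)=(u_\sigma\cdot\bar x)1_{\sigma x>0}$, with $u_\sigma$ frozen at $K_{\rm seed}$. Let $\Pi$ be the orthogonal projection onto $\{\phi_1,\phi_{-1}\}^\perp$, and put $r_\sigma=\langle\phi_\sigma,\zeta_\sigma\phi_\sigma+F\rangle$. Note that $\Pi f^*=f^*$.

Fix a constant $C_Z$. We follow SGD for time at most $\log^2m$, while $|Z|\le C_Z$ and $|r_\sigma|\le1$. Then $\zeta=O(1)$, so $u$ moves by $O(m^{-1}\log^2m)=o(d_*)$. For $i\notin S$,

$$\alpha_id_*\ge m^{-1/3-2\varepsilon}\sqrt{mh}\gg m^{-1/2+\varepsilon}\gtrsim|\eta_i||\beta| .$$

This is where $\gamma<4/3$ is used. These neurons keep their active sets, and by (13),

$$f_k=\sum_\sigma\zeta_\sigma\phi_\sigma+F+O(m^{-3\varepsilon}).$$

Therefore

$$\Delta r_\sigma=h\Sigma_\sigma\|\phi_\sigma\|^2\,u_\sigma\cdot g_\sigma+O(h),\qquad\mathbb E_k(u_\sigma\cdot g_\sigma)=-r_\sigma+O(m^{-3\varepsilon}).$$

Initially $r_\sigma=O(m^{-3\varepsilon})$. Lemma A.1, with $\lambda\asymp mh$ and $s\asymp m^{-3\varepsilon}$, gives $|r_\sigma|\le m^{-\varepsilon}$ throughout, whp. Hence

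$$f_k=\Pi F+O(m^{-\varepsilon}),\qquad R_P(f_k)-R_P^*=\mathcal L+O(m^{-\varepsilon}),\qquad\mathcal L:=\tfrac12\|f^*-\Pi F\|^2. \tag{14}$$

*Step 2: Descent over blocks.* From now on, $\Delta$ refers to a block of $\lceil h^{-1/2}\rceil$ steps, of duration $\delta\asymp\sqrt h$. At the start of a block, put

$$e=f^*-\Pi F,\qquad V(\theta)=\langle e,\varphi(\theta\cdot\bar X)\rangle,\qquad\mu_i=\tfrac12|\Theta_i|^2 .$$

Within the block, $F$ moves by $O(\delta)$, and $\Theta_i$ moves by $O(\delta|\Theta_i|)$. For $i\in S$, (14), (D) and Azuma's inequality give

$$\Delta w_i=\delta V(\theta_i)+O(\delta m^{-\varepsilon}|\Theta_i|).$$

On every subinterval of the block, they also give

$$\theta_{i,l'}-\theta_{i,l}=hw_i\sum_{j=l}^{l'-1}\nabla V(\theta_{i,j})+O(\delta m^{-\varepsilon}|\Theta_i|).$$

Euler's identity $\theta\cdot\nabla V(\theta)=V(\theta)$ then yields

$$\Delta\mu_i=2\delta w_iV(\theta_i)+O(\delta m^{-\varepsilon}\mu_i). \tag{15}$$

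Apply Lemma E.1(b) to the path $\theta_{i,l}/|\Theta_i|$ and the function $w_iV/|\Theta_i|$. Together with the formula for $\Delta w_i$, this gives, for fixed $V$,

$$\Delta\big(w_iV(\theta_i)\big)\ge|\Delta\Theta_i|^2/\delta-C\delta m^{-\varepsilon/2}\mu_i. \tag{16}$$

The same calculation applies to $(\beta_\sigma,\omega_\sigma)$, with the linear function $\beta\mapsto\beta\cdot P_\sigma[e\bar X]$. Also $\Delta c=\delta\langle e,1\rangle+O(\delta m^{-\varepsilon})$. Since $-\Delta\mathcal L=\langle e,\Delta F\rangle+O(\delta^2)$, summing gives

$$-\Delta\mathcal L\ge|\Delta Z|^2/\delta-C\delta m^{-\varepsilon/2}. \tag{17}$$

For a nonempty set $J\subset S$, define

$$G(\theta)=\langle f^*,\varphi(\theta\cdot\bar X)\rangle,\qquad H_J=\sum_Jw_iG(\theta_i),\qquad\mu_J=\sum_J\mu_i,\qquad\chi_J=H_J/\mu_J=O(1).$$

By (A2), $\mathcal L=\frac12\|f^*\|^2-H_S+\frac12\|\Pi F\|^2$. Initially $\mu_S$ and $\|F\|$ are $O(m^{-3\varepsilon})$. Summing (17) over past blocks therefore gives

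$$\sum|\Delta Z|^2/\delta+\tfrac12\|\Pi F\|^2\le C\psi^2,\qquad\psi:=\sqrt{\mu_S}+m^{-\varepsilon/6}. \tag{18}$$

We may thus replace $V$ by $G$ in (15) and (16), at a cost of $O(\delta\psi\mu_i)$. By Cauchy–Schwarz and (15),

$$\sum_J|\Delta\Theta_i|^2\ge\frac{(\sum_J\Theta_i\cdot\Delta\Theta_i)^2}{2\mu_J}=\delta^2\mu_J\big(2\chi_J^2+O(\psi)\big).$$

Hence $\Delta H_J-\chi_J\Delta\mu_J\ge-C\delta\psi\mu_J$, and

$$\Delta\log\mu_J=\delta\big(2\chi_J+O(\psi)\big),\qquad\Delta\chi_J\ge-C\delta\psi. \tag{19}$$

In Steps 3 and 4, take $C_Z$ to exceed the initial value of $|Z|$ by at least two.

*Step 3: The seed acquires a positive growth rate.* While $\mu_S\le m^{-\varepsilon}$, (18) shows that $f_k=o(1)$ and that $Z$ moves by $o(1)$. This covers an initial interval of any fixed length $t_0$.

Let $i$ be the seed, $w^\circ$ its outer weight at $K_{\rm seed}$, and $V^\circ=\operatorname{sgn}(w^\circ)G$. At that step it is active exactly on its own side with $x_\sigma$ removed. So $G(\theta_i)=-\kappa_\sigma z_i$ by (A2), and the path $\theta_i/|w^\circ|$ starts with $V^\circ\gtrsim h^{3/4}$.

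Up to time $t_0$, we have $w_i/w^\circ=1+O(t_0)$. On a segment of duration $t$, the path therefore satisfies the hypothesis of Lemma E.1 for $V^\circ$, with $\lambda=C(t_0t+hm^{3\varepsilon})$.

Split the path successively into maximal segments that cross at most one line. Suppose $V^\circ$ has stayed above a third of its initial value. Then the path is at distance $\gtrsim h^{3/4}$ from the origin, so every segment except the last has duration $\gtrsim h^{3/4}\gg hm^{3\varepsilon}$. For small fixed $t_0$, Lemma E.1(a) shows that by time $t\le t_0$, $V^\circ$ has gained at least $t/C-Chm^{3\varepsilon}$. By induction, the supposition persists. Consequently $\chi_{\{i\}}\gtrsim1$ at the last block boundary before $t_0$.

*Step 4: Escape.* While $\mu_S\le m^{-\varepsilon}$, (19) shows that each $\chi_J$ decreases by at most $o(1)$. The seed has initial mass at least $m^{-3}$, and this mass grows exponentially at a rate of order one. So $\mu_S$ reaches $m^{-\varepsilon}$ in time $O(\log m)$.

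During this time, $\log\mu_S$ grows by at least $\varepsilon\log m$. By (19), there is a constant $\chi_0>0$ such that $\chi_S\ge3\chi_0$ at some block. Hence $\chi_S\ge2\chi_0$ when $\mu_S$ reaches $m^{-\varepsilon}$.

Now fix a small $\mu_*>0$. While $\chi_S\ge\chi_0$ and $\mu_S\le\mu_*$, (19) gives $\Delta\log\mu_S\ge\chi_0\delta$. This phase lasts for time $O(\log m)$, and

$$\sum\delta\psi\le C\sqrt{\mu_*}+o(1).$$

By (19), $\chi_S$ stays above $\chi_0$. Applying (18) and Cauchy–Schwarz on unit time intervals shows that $Z$ moves by at most $C\sqrt{\mu_*}+o(1)<1$. Thus $\mu_S$ reaches $\mu_*$.

The passage from $\mu_*/2$ to $\mu_*$ takes time $\gtrsim1$, and on each of its blocks $|\Delta Z|\gtrsim\delta\sqrt{\mu_*}$. By (17), there is a constant $r_0>0$ with

$$\mathcal L\le\tfrac12\|f^*\|^2-2r_0. \tag{20}$$

We have used $K_{\rm seed}+O(h^{-1}\log m)\le(\tau^*+o(1))B/h^2$ steps. Since $R_P(0)-R_P^*=\frac12\|f^*\|^2$, (14) proves the first assertion.

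*Step 5: Five input points.* The functions that are affine on both halves of $\mathcal X$ now form the orthogonal complement of $f^*$. Write $e=\ell+sf^*$, with $\ell$ in this complement. While (20) holds, $1-s\gtrsim1$. Moreover,

$$\langle e,F\rangle=\langle e,f^*-e\rangle=s(1-s)\|f^*\|^2-\|\ell\|^2 .$$

It follows that $\|e\|\le C(\|\ell\|+|\langle e,F\rangle|)$.

We continue with a larger $C_Z$, to be chosen. By (3), $\omega_\sigma^2\ge\omega_\sigma^2-|\beta_\sigma|^2\gtrsim1$. By Step 2,

$$\Delta\beta_\sigma=\delta\omega_\sigma P_\sigma[\ell\bar X]+O(\delta m^{-\varepsilon}),$$

$$\Delta\Big(c^2+\sum_\sigma\omega_\sigma^2+\mu_S\Big)=2\delta\langle e,F\rangle+O(\delta m^{-\varepsilon}).$$

The first identity bounds $\|\ell\|$, and the second bounds $|\langle e,F\rangle|$, in terms of $|\Delta Z|$. We obtain

$$\frac{|\Delta Z|}\delta\ge\frac{\sqrt{\mathcal L}}{C_1(1+|Z|)}-O(m^{-\varepsilon}),$$

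where $C_1$ does not depend on $C_Z$. While $\mathcal L\ge m^{-\varepsilon/4}$, the error terms here and in (17) can be absorbed:

$$-\Delta\mathcal L\ge\frac{|\Delta Z|^2}{2\delta}\ge\frac{\sqrt{\mathcal L}\,|\Delta Z|}{4C_1(1+|Z|)}\ge\frac{\delta\,\mathcal L}{8C_1^2(1+|Z|)^2}.$$

In particular, (20) persists, and $\Delta\log(1+|Z|)\le-8C_1\Delta\sqrt{\mathcal L}$. So $|Z|$ stays below a constant that does not depend on $C_Z$. Choose $C_Z$ above that constant. Then $\mathcal L$ decays exponentially and falls below $m^{-\varepsilon/4}$ in time $O(\log m)$. The second assertion follows from (14). ∎

## References

- G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein-Uhlenbeck like process. COLT, 2020.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. *JMLR* 26, 2025.
- A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
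- D. Davis, D. Drusvyatskiy, S. Kakade, J. D. Lee. Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20, 2020.
- S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- K. Fukumizu, S. Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 2000.
- K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. ICCV, 2015.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR* 23, 2022. arXiv:2002.04861.
- G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1991.
- R. Kleinberg, Y. Li, Y. Yuan. An alternative view: When does SGD escape local minima? ICML, 2018.
- Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
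- K. Lyu, J. Li. Gradient descent maximizes the margin of homogeneous neural networks. ICLR, 2020.
- H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
- T. Zhang, Z. Zhou, M. Wang, A. Han, W. Huang, T. Suzuki, J. Yan. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397, 2026.
- M. Zhou, T. Liu, Y. Li, D. Lin, E. Zhou, T. Zhao. Towards understanding the importance of noise in training neural networks. arXiv:1909.03172, 2019.
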